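# A SHORT PROOF OF A CORRECTED ERROR BOUND FOR SIGNAL RECOVERY FROM GROUPED DATA

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The mean square error of a band-limited signal reconstructed from grouped noisy samples is considered. Pawlak and Stadtmüller announced a bound on this error for signals of polynomial decay. With constants independent of the grids, their bound is false in its stated generality. We give a short proof of a corrected bound for grouping weights of bounded variation, assuming that the data reach the outermost blocks. The announced inequality follows for simple grouping, with a constant that must depend logarithmically on the time point. The announced pointwise rate follows for all these weights. Among them, only simple grouping (up to null sets) satisfies the announced inequality for all signals and grids.

**KEYWORDS:** band-limited signals, grouped data, sampling theorem, Riemann sums, total variation, mean square error

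## 1. THE RECOVERY PROBLEM

Grouping noisy samples into blocks lowers the cost of reconstructing a signal, and one wants to know how much accuracy is lost. Let $\mathrm{BL}(\Omega)$ be the class of real, continuous, square integrable signals whose Fourier transform vanishes outside $[-\Omega,\Omega]$. Such signals and all their derivatives are bounded and square integrable. The data are

$$y_j=f(j\tau)+\varepsilon_j,\qquad |j|\le n,$$

where the $\varepsilon_j$ are uncorrelated, with mean zero and variance $\sigma^2$. We assume that

$$f\in \mathrm{BL}(\Omega),\qquad |f(x)|\le a|x|^{-(r+1)}\quad (x\neq0),\qquad r\ge 0. \tag{1}$$

For recovery from such data without grouping, see [2], [3].

Grouping uses a grid of size $h$ and a weight $w$ that vanishes outside $[-1/2,1/2)$. The weight has order $p\ge2$, of which we need only

$$\int w(u)\,du=1,\qquad \int u^sw(u)\,du=0\quad (s=1,\dots,p-1). \tag{2}$$

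*Simple grouping* means $w=\mathbf 1_{[-1/2,1/2)}$. With $\varphi(x)=\sin(\Omega x)/\pi x$, the estimate is

$$\hat f_n(t)=\tau\sum_{|k|\le N}\hat y_k\,\varphi(t-kh),\qquad \hat y_k=\sum_{|j|\le n}w(k-j\tau/h)\,y_j. \tag{3}$$

Theorem 1 of Pawlak and Stadtmüller [1] asserts that, for $\tau<h\le\pi/\Omega$ and $|t|<Nh$,

$$E(\hat f_n(t)-f(t))^2\le 4\frac{\sigma^2\Omega}{\pi}\tau+\eta_1(Nh)^{-2(r+1)}+\eta_2h^{2p}+\eta_3\tau^2. \tag{4}$$

We take the $\eta_i$ to be independent of $n,N,\tau,h$, as the convergence rate deduced in [1] requires. Two further assumptions are in force throughout.

- (a) *The data reach the outermost blocks:* $n\tau\ge(N-1/2)h$. This is implicit in [1], where the sample is split into $2N+1$ blocks.
- (b) *The weight has bounded variation.* This holds for every example in [1]. Some regularity is necessary: setting $w=0$ on the rationals preserves (2) but makes $\hat f_n=0$ whenever $\tau/h$ is rational.

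Even so, (4) cannot be proved as stated, because it fails for the quadratic weight proposed in [1]. Section 2 proves a corrected bound and gives cases in which (4) follows. Section 3 shows that each correction is necessary.

No proof of (4) appears in [1]. Its authors return to grouped data in [4]. We have not been able to consult that chapter and make no comparison with it. The tools below are classical: the sampling theorem [5], Taylor's formula, and the variation bound for Riemann sums [6]. Viewing a binned estimate as an ordinary one with a modified kernel is familiar from density estimation [7], [8], and logarithmic factors are familiar in truncation errors of sampling series [9]. The proof is short because the two relevant integrals of the modified kernel can be evaluated exactly. One Riemann sum inequality then handles both the mean and the variance.

## 2. ACCURACY OF THE GROUPED ESTIMATE

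Let $W$ be the 1-periodic extension of $w$ from $[-1/2,1/2)$, and let $v$ be the total variation of $W$ on a closed period. Thus $v=0$ for simple grouping. For $|t|<Nh$ put

$$T=Nh,\qquad d=1+T-|t|,\qquad L=1+\log(1+T/d).$$

**Theorem 1** *Assume (1), (2), (a) and (b). If $\tau<h\le\pi/\Omega$ and $|t|<Nh$, then*

$$E(\hat f_n(t)-f(t))^2\le \|w\|_2^2\,\frac{\sigma^2\Omega}{\pi}\tau+C\Big\{L^2(Nh)^{-2(r+1)}+h^{2p}+\Big(1+\frac vh\Big)^2\tau^2\Big\}, \tag{5}$$

*where $C$ does not depend on $n,N,\tau,h$ or $t$.*

We use two standard facts. The first is the sampling theorem in the form

$$h\sum_{k\in\mathbb Z}g(kh)\varphi(t-kh)=g(t),\qquad g\in\mathrm{BL}(\Omega),\quad h\le\pi/\Omega. \tag{6}$$

This is Parseval's identity on $[-\pi/h,\pi/h]$ for the Fourier transform of $g$ and $e^{-i\omega t}\mathbf 1_{[-\Omega,\Omega]}(\omega)$.

The second is that, for any interval $J$ and any integrable $F$ with finite total variation $V(F)$ on $\mathbb R$,

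$$\Big|\tau\sum_{j\tau\in J}F(j\tau)-\int_JF\Big|\le\tau V(F). \tag{7}$$

Indeed, comparing sum and integral on each $[j\tau,(j+1)\tau]$ gives the bound $\tau V(F\mathbf 1_J)$. Moreover $V(F\mathbf 1_J)\le V(F)$, because $F$ vanishes at $\pm\infty$.

**Proof of Theorem 1.** The constant $C$ may change from line to line. Define

$$K(x)=W(-x/h)\,\varphi(t-kh)\quad\text{for } x\in B_k=(kh-h/2,\,kh+h/2],\quad k\in\mathbb Z.$$

On $B_k$ we have $W(-x/h)=w(k-x/h)$, so (3) becomes

$$\hat f_n(t)=\tau\sum_{j\tau\in J}y_jK(j\tau),\qquad J=[-n\tau,n\tau]\cap(-T-h/2,\,T+h/2]. \tag{8}$$

Integrate block by block, and apply (6) to $g=\varphi(t-\cdot)$ and to $g=f(\cdot-hu)$. This gives

$$\int K^2=\|w\|_2^2\;h\sum_k\varphi^2(t-kh)=\|w\|_2^2\,\frac\Omega\pi, \tag{9}$$

$$\int fK=\int w(u)\,h\sum_kf(kh-hu)\varphi(t-kh)\,du=\int w(u)f(t-hu)\,du. \tag{10}$$

The interchange in (10) is justified since $f,K\in L^2$. By Taylor's formula, (2) and the boundedness of $f^{(p)}$, the last integral is within $Ch^p$ of $f(t)$.

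*Discretization.* Let $\rho(x)=1/(1+|x|)$. Then $|f|\le C\rho^{r+1}\le C\rho$ and $|\varphi|+|\varphi'|\le C\rho$. Shifting the argument of $\rho$ by at most $h\le\pi/\Omega$ changes its value by a bounded factor, so $|K(x)|\le C\rho(t-x)$.

On the closure of $B_k$, the first factor of $K$ has variation $v$. The second is constant except for one jump, of size at most $Ch\rho(t-kh)$. Hence $K$ has variation at most $C(v+h)\rho(t-kh)$ there. Apply $V(FG)\le\sup|F|\,V(G)+\sup|G|\,V(F)$ on each closed block and sum over $k$:

$$V(K^2)+V(fK)\le C\Big(1+\frac vh\Big)\int\big[\rho(t-x)+\rho(x)+|f'(x)|\big]\rho(t-x)\,dx\le C\Big(1+\frac vh\Big). \tag{11}$$

The last step is the Cauchy–Schwarz inequality.

*Truncation.* By (a), any $x\notin J$ has $|x|=T-h/2+s$ with $s>0$. Then $|x|\ge(T+s)/2$ and $d+s\le 1+|t-x|+h/2$. Splitting the integral below at $s=T$, we get

$$\int_{\mathbb R\setminus J}|fK|\le C\int_0^\infty\frac{ds}{(T+s)^{r+1}(d+s)}\le \frac{C\log(1+T/d)}{T^{r+1}}+C\int_T^\infty\frac{ds}{s^{r+2}}\le \frac{CL}{T^{r+1}}. \tag{12}$$

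*Conclusion.* Apply (7) to $F=K^2$ and $F=fK$. By (8)–(12),

$$\operatorname{Var}\hat f_n(t)=\sigma^2\tau^2\sum_{j\tau\in J}K^2(j\tau)\le\|w\|_2^2\frac{\sigma^2\Omega}{\pi}\tau+C\Big(1+\frac vh\Big)\tau^2,$$

$$|E\hat f_n(t)-f(t)|\le C\Big\{\Big(1+\frac vh\Big)\tau+\frac{L}{T^{r+1}}+h^p\Big\}.$$

Adding the variance and the squared bias gives (5). ∎

**Corollary 1** *Under the assumptions of Theorem 1, inequality (4) holds in each of the following cases:*

1. *simple grouping, with no further restriction on $\tau$ and $h$, and even with 1 in place of 4;*
2. *$\tau\le Ah^{2p}$ for a fixed $A$, on which the constants may depend;*
3. *$\|w\|_2^2<4$, $\sigma>0$ and $\tau\le ch^2$, for a sufficiently small constant $c>0$.*

*One can take $\eta_1=C\log^2(2+|t|)$, with $\eta_2,\eta_3$ independent of $t$. If $|t|\le\theta Nh$ for a fixed $\theta<1$, then $\eta_1$ too can be taken independent of $t$.*

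**Proof.** We have $T/d\le1+|t|$ always, and $T/d\le1/(1-\theta)$ when $|t|\le\theta T$. This gives the claims about $\eta_1$. In case 1, $v=0$ and $\|w\|_2=1$. In case 2, both $\tau$ and $\tau^2/h^2$ are $O(h^{2p})$. In case 3, $\tau^2/h^2\le c\tau$, so this term is absorbed by $(4-\|w\|_2^2)\sigma^2\Omega\tau/\pi$. ∎

The compression result of [1] therefore holds for every weight of bounded variation and order $p$. Choose

$$\tau=n^{-2(r+1)/(2r+3)},\qquad N=\big\lfloor n^{(p+r+1)/(p(2r+3))}\big\rfloor,\qquad h=n\tau/N.$$

Then $h^{2p}$ and $(Nh)^{-2(r+1)}$ are both of exact order $\tau$. By case 2, the mean square error at each fixed $t$ is $O(n^{-2(r+1)/(2r+3)})$.

## 3. NECESSITY OF THE CORRECTIONS

Take the quadratic weight $w(u)=6(1/4-u^2)\mathbf 1_{[-1/2,1/2)}(u)$ of [1], with $h=2\tau$ and $n=2N$. Then $\hat y_k=\frac32y_{2k}$, and (6) gives

$$E\hat f_n(t)=\tfrac34\,h\sum_{|k|\le N}f(kh)\varphi(t-kh)\longrightarrow\tfrac34f(t)\qquad(N\to\infty).$$

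Letting $N\to\infty$ and then $h\to0$ in (4) would give $f(t)^2/16\le0$. So (4) fails wherever $f(t)\ne0$. The next result shows that the failure is not special to this weight.

**Theorem 2** *Let $w$ satisfy (2) and (b), and suppose that it differs from $\mathbf 1_{[-1/2,1/2)}$ on a set of positive measure. Then there are a Schwartz function $f\in\mathrm{BL}(\Omega)$ and a point $t$ for which no constants $\eta_i$ make (4) valid for all admissible $n,N,\tau,h$.*

**Proof.** Choose a continuity point $u$ of $W$ with $W(u)\ne1$, and a Schwartz function $\psi\in\mathrm{BL}(\Omega)$ with $\psi(0)=1$. Since $\int\psi\varphi=\psi(0)$, dominated convergence gives

$$m(\beta)=\int\psi(x)\varphi(x)W(u+\beta x)\,dx\longrightarrow W(u)\qquad(\beta\to0).$$

Fix $\beta>0$ with $m(\beta)\ne1$, and put $t=u/\beta$ and $f=\psi(\cdot-t)$.

Let $h\to0$ and $Nh\to\infty$, with $1/\tau=1/h+\beta$ and $n\tau\ge Nh$. Then $W(-j\tau/h)=W(\beta j\tau)$, so by (8) and (7),

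$$E\hat f_n(t)=\tau\sum_{j\tau\in J}f(j\tau)W(\beta j\tau)\big[\varphi(t-j\tau)+O(h)\big]\longrightarrow m(\beta)\ne f(t).$$

The right side of (4), however, tends to zero. ∎

Finally, we check the three places where (5) differs from (4).

*The bias term $\tau/h$ is attained.* Let $w=2\cdot\mathbf 1_{[-1/4,1/4]}$, let $h=4q\tau$ for a fixed positive integer $q$, and let $n\tau\ge(N+1/2)h$. By (6),

$$E\hat f_n(t)\longrightarrow\frac1{2q}\sum_{|i|\le q}f(t+i\tau)\qquad(N\to\infty).$$

As $h\to0$, the bias then tends to $f(t)/(2q)=2(\tau/h)f(t)$.

*The coefficient $\|w\|_2^2$ cannot be lowered when $\sigma>0$.* Fix $t$ and let $h\to0$ with $\tau=h^3$, $N=\lceil h^{-3}\rceil$ and $n\tau\ge Nh$. By (7), (9) and (11), the variance is asymptotic to $\|w\|_2^2\sigma^2\Omega\tau/\pi$. All terms after the first in (4) and (5) are $o(\tau)$. In particular, the coefficient 4 is too small for $w=5\cdot\mathbf 1_{[-1/10,1/10)}$.

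*The logarithm is needed even for simple grouping.* Let $\Omega=\pi$, $f=\varphi$ and $r=0$. Fix an integer $T\ge1$, put $t=T-1$, and let $N\to\infty$ with $h=T/N$, $\tau=h/2$ and $n=2N$. Then $E\hat f_n(t)\to\int_{-T}^Tf(x)\varphi(t-x)\,dx$, while the same integral over $\mathbb R$ equals $f(t)$. The absolute bias therefore tends to

$$\int_{|x|>T}\frac{\sin^2\pi x}{\pi^2x(x-t)}\,dx\ \ge\ \frac1{4\pi^2T}\sum_{i=1}^T\frac1{i+1},$$

where we kept only the unit intervals in $[T,2T]$. Hence (4) forces $\eta_1$ to be at least a constant multiple of $\log^2(2+t)$ at nonnegative integers $t$, which matches Corollary 1.
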